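\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{Optimal designs for weakly correlated Ornstein--Uhlenbeck sheets\\ with unknown anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal designs for the Ornstein--Uhlenbeck sheet have been derived within special classes, such as grids and monotonic sets, and their ranking depends on the ratio of the two correlation parameters. We treat this ratio as unknown and optimize over all $N$-point designs in a square. We assume that the product of the parameters is a fixed, sufficiently large multiple of $N$, and that their ratio has a log-uniform prior on $[1/\Gamma,\Gamma]$, where $\Gamma\to\infty$ and $\Gamma\le N$. We prove that the golden (Fibonacci) lattice is then asymptotically optimal, both for estimating a constant trend and for entropy. We find the limiting values exactly and show that all asymptotically optimal designs are locally golden lattices. For $\Gamma=o(N)$ the maximin problems have the same values. The efficiency of grids and monotonic sets for the trend tends to zero. The method also gives the exact asymptotics of the planar maximum projection criterion for sufficiently large exponents. The thresholds are absolute constants, which we do not compute.
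\end{abstract}

\section{Introduction}
\label{sec:intro}

Measurements of methane flux and of methane reaction rates can be correlated both in temperature and in a second variable, such as pressure or location. \citet{BSS15} described such data with an Ornstein--Uhlenbeck (OU) sheet. Their benchmark model is
\begin{equation}
\label{model}
Y(s,t)=\theta+\varepsilon(s,t),\qquad
\E\,\varepsilon(s_1,t_1)\varepsilon(s_2,t_2)=\exp\big(-\alpha|s_1-s_2|-\beta|t_1-t_2|\big),
\end{equation}
where $\varepsilon$ is a centred Gaussian field, here normalized to unit variance. They proved that, among grids with given numbers of rows and columns, the equidistant one is optimal for the trend, for prediction and for entropy. Monotonic sets were treated by \citet{BSS13} and \citet{BS15}. \citet{DMK} found G-optimal grids, also under a prior on $(\alpha,\beta)$.

All these results restrict the shape of the design, and they leave open which shape to use. In the kinetic examples of \citet{BSS15} the best candidate changes with $\alpha/\beta$. Since $s$ and $t$ are measured in unrelated units, even the order of magnitude of this ratio may be unknown before the experiment. On an interval there is no such difficulty, because the equidistant design is optimal for every value of the correlation parameter \citep{KS,BAZ}. We ask which design takes its place in the plane.

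We answer this question for weak correlation and a diffuse log-uniform prior on $\alpha/\beta$. We use the two criteria compared in those examples, namely information on $\theta$ and entropy. The answer is the lattice of integers of $\mathbb Q(\sqrt5)$, and no structure or separation is assumed of the competing designs.

Three lines of earlier work are close to ours. First, \citet{JMY} showed that optimal designs become maximin distance designs in the limit of vanishing correlation. For unknown $\alpha/\beta$ the relevant distance is $|\Delta s\,\Delta t|^{1/2}$. The corresponding packing problem is solved by the golden lattice, as shown by von Wolff \citep[see][]{Dau} and by \citet{CLRS}. Our results hold at a \emph{fixed} strength of correlation, where all distances and all multi-point interactions contribute to the optimal value.

Second, Fibonacci lattices are believed to minimize various tensor product energies on the torus. Global optimality has been established for small point sets by \citet{HO} and \citet{Nagel}, and \citet{HN} give precise asymptotics for the energies of these lattices. We know of no earlier proof that the golden lattice is optimal among all designs for a criterion involving the inverse or the determinant of a covariance matrix.

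Third, our result is a crystallization theorem. The overall strategy, in which long-range errors are absorbed by the rigidity of nearest neighbours, is due to \citet{Theil}. His theorem, like the recent preprint on universal optimality of the triangular lattice \citep{OAI}, concerns pair sums of Euclidean distances. Our criteria are not pair sums, and with respect to $|\Delta s\,\Delta t|$ each lattice point has infinitely many nearest neighbours.

Section \ref{sec:main} contains the main results. Section \ref{sec:maxpro} treats maximum projection criteria, and Section \ref{sec:comp} compares designs. The proofs are given in the Appendix.

\section{Benchmarking golden designs for the OU sheet with constant trend}
\label{sec:main}

After rescaling, the design space is $[0,1]^2$. A design $\xi$ is any set of $N$ distinct points in it, and $\bC$ denotes the covariance matrix of the observations. The Fisher information on $\theta$ is $M_\theta=\one^\top\bC^{-1}\one$. The entropy \citep{SW} is $\frac N2\ln(2\pi\ee)+\frac12\ln\det\bC$. We measure both against independent observations, through the losses
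\[
\cL_1=N-M_\theta,\qquad \cL_2=-\ln\det\bC .
\]
Put $S=(\sqrt5N)^{1/2}$ and write
\begin{equation}
\label{param}
\alpha=\tfrac12\ell S\ee^{\tau},\qquad \beta=\tfrac12\ell S\ee^{-\tau}.
\end{equation}
Thus $\tau=\frac12\ln(\alpha/\beta)$ measures anisotropy, and a large $\ell$ means weak correlation. Keeping $\ell$ fixed as $N\to\infty$ amounts to sampling a growing region at a fixed density.

Let $\phi=(1+\sqrt5)/2$, $g_\tau(u,v)=(\ee^\tau u,\ee^{-\tau}v)$ and $\|(u,v)\|=(|u|+|v|)/2$. The correlation between points $x,y$ of the enlarged design $S\xi$ is $\exp(-\ell\|g_\tau(x-y)\|)$. The lattice
\[
\Lambda=\{(a+b\phi,\ a-b/\phi):\ a,b\in\mathbb Z\}
\]
has covolume $\sqrt5$. We call the lattices $\Lambda_\tau=g_\tau\Lambda$ \emph{golden lattices}. A \emph{golden design} consists of any $N$ points of $[0,1]^2$ lying in one translate of $S^{-1}\Lambda$. It exists for every $N$, since a random translate has on average $N$ points in the square. It depends neither on $\alpha$ nor on $\beta$.

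The losses per point of the infinite lattice are expressed through
\[
F_\tau(\zeta)=\sum_{a,b\in\mathbb Z}\exp\big(-\ell\|g_\tau(a+b\phi,a-b/\phi)\|\big)\cos 2\pi(a\zeta_1+b\zeta_2),
\]
which is positive by Poisson summation. They are
\begin{equation}
\label{values}
\lambda_1(\ell,\tau)=1-\frac1{F_\tau(0)},\qquad
\lambda_2(\ell,\tau)=-\int_{[0,1]^2}\ln F_\tau(\zeta)\dd\zeta .
\end{equation}
Both are nonnegative, continuous and periodic in $\tau$ with period $\ln\phi$. Let $\bar\lambda_i(\ell)$ be the mean of $\lambda_i(\ell,\cdot)$ over a period.

\subsection{D-optimality and the entropy criterion}

For $\tau$ uniform on $[-L,L]$, the expected loss per observation is
\[
\cR_i(\xi)=\frac1{2LN}\int_{-L}^L\cL_i\dd\tau,\qquad i=1,2.
\]
We allow $1\le L\le\frac12\ln N$. At the upper end of this range, the correlation length in one direction can be comparable to the side of the square.

\begin{thm}
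\label{thm:bayes}
There are absolute constants $\ell_0$ and $C$ with the following property. Let $\ell\ge\ell_0$, $1\le L\le\frac12\ln N$ and $i\in\{1,2\}$. Then every $N$-point design $\xi$ and every $N$-point golden design $\xi^*$ satisfy
\[
\cR_i(\xi)\ge\Big(1-\frac{C\ell^{3/2}}L\Big)\bar\lambda_i(\ell),
\qquad
\cR_i(\xi^*)\le\Big(1+\frac1L\Big)\bar\lambda_i(\ell).
\]
In particular, for fixed $\ell\ge\ell_0$ and $L\to\infty$, we have $\inf_\xi\cR_i(\xi)\to\bar\lambda_i(\ell)$, and golden designs are asymptotically optimal for both criteria.
\end{thm}

\begin{rem}
The same design serves for all $\ell\ge\ell_0$. It is therefore also asymptotically optimal when $\ell$ has any prior with compact support in $[\ell_0,\infty)$, independent of $\tau$.
\end{rem}

\subsection{Structure of optimal designs}

Let $B_R=\{z:\|z\|\le R\}$, $R\ge1$ and $0\le\delta<1/10$. A set $V\ni0$ is \emph{$(R,\delta)$-close} to a golden lattice $\Lambda_t$ if there are points $y_p\in V$, indexed by $p\in\Lambda_t\cap B_{R+1}$, such that $y_0=0$, $\|y_p-p\|\le\delta$, and every point of $V\cap B_R$ is one of them.

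\begin{thm}
\label{thm:unique}
Fix $\ell\ge\ell_0$, and let $L=L_N\to\infty$ with $L_N\le\frac12\ln N$. Suppose that $\cR_i(\xi_N)\to\bar\lambda_i(\ell)$ for $i=1$ or for $i=2$. Choose $x\in S\xi_N$ and $\tau\in[-L,L]$ independently and uniformly. Then, for every $R\ge1$ and $0<\delta<1/10$, the probability that $g_\tau(S\xi_N-x)$ is $(R,\delta)$-close to a golden lattice tends to one.
\end{thm}

\subsection{Maximin designs}

\begin{thm}
\label{thm:maximin}
Fix $\ell\ge\ell_0$, and let $L_N\to\infty$ with $\ee^{2L_N}=o(N)$. Then, for $i=1,2$,
\[
\lim_{N\to\infty}\ \inf_\xi\ \max_{|\tau|\le L_N}\frac{\cL_i}{N}=\bar\lambda_i(\ell).
\]
\end{thm}

The limit is attained by filling a slowly growing number of strips with golden lattices $\Lambda_t$, with the values of $t$ equally spaced. This averages out the oscillation of $\lambda_i(\ell,\tau)$ in $\tau$.

\section{Optimal designs with respect to maximum projection criteria}
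\label{sec:maxpro}

\citet{JGB} obtained their maximum projection criterion by averaging a distance criterion over unknown weights of the factors. In the plane it is the case $m=2$ of
\[
\Psi_m(\xi)=\sum_{i\ne j}\big|(s_i-s_j)(t_i-t_j)\big|^{-m},
\]
where the sum is over ordered pairs. Let $\zeta_{\mathbb Q(\sqrt5)}$ denote the Dedekind zeta function.

\begin{thm}
\label{thm:maxpro}
There is an absolute constant $m_0$ such that, for each fixed $m\ge m_0$,
\[
\min_\xi\Psi_m(\xi)=\frac{2\cdot5^{m/2}\,\zeta_{\mathbb Q(\sqrt5)}(m)}{\ln\phi}\,N^{m+1}\big(\ln N+O_m(1)\big).
\]
The same expansion holds for $\Psi_m(\xi^*)$ when $\xi^*$ is a golden design.
\end{thm}

Our proof does not cover the exponent $m=2$.

\section{Comparisons of designs}
\label{sec:comp}

A design is \emph{monotonic} if its points can be ordered so that both coordinates are monotone.

\begin{thm}
\label{thm:grid}
Let $\ell>0$ and $1\le L\le\frac12\ln N$. For every product grid and every monotonic design with $N$ points, the prior mean of $M_\theta/N$ is at most $(1+\ell)/L$. For a golden design, $M_\theta/N\ge1/F_\tau(0)$ for every $\tau$.
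\end{thm}

Hence, for any fixed $\ell$, the efficiency of both classical families relative to golden designs tends to zero as $L\to\infty$.

\begin{ex}
For the equidistant square grid, Theorem 2.1 of \citet{BSS15} gives
\[
M_\theta/N\to\tanh\big(5^{1/4}\ell\ee^{\tau}/4\big)\tanh\big(5^{1/4}\ell\ee^{-\tau}/4\big).
\]
Table \ref{tab1} compares this limit with $1/F_\tau(0)$, which does not depend on $\tau$ to the accuracy shown. In these cases the golden design is better even when $\alpha=\beta$. The table is only a comparison, and we do not claim that these values of $\ell$ exceed $\ell_0$.
\end{ex}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & golden design & grid, $\alpha/\beta=1$ & grid, $\alpha/\beta=10$ & grid, $\alpha/\beta=100$\\\hline
$\ell=2$ & 0.47 & 0.40 & 0.23 & 0.07\\
$\ell=4$ & 0.91 & 0.82 & 0.44 & 0.15\\
$\ell=6$ & 0.99 & 0.96 & 0.61 & 0.22\\\hline
\end{tabular}
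\caption{Information on $\theta$ per observation: the lower bound for golden designs and the limit for square grids.}
\label{tab1}
\end{table}

\section{Conclusions}

For a weakly correlated OU sheet whose anisotropy is unknown over a wide range, the golden lattice plays the role that equidistant points play on an interval. It is asymptotically optimal among all designs for the trend and for entropy, it is the only optimal local structure, and it can be built without knowing the parameters.

One step of the proof uses compactness, so we obtain no numerical value for $\ell_0$ or $m_0$. We do not know whether Theorem \ref{thm:bayes} holds for the trend at every $\ell>0$. Integrated prediction error, estimation of $(\alpha,\beta)$ and non-constant trends of Arrhenius type are not covered.

\appendix
\section{Appendix}

Subsection \ref{A1} states one estimate, from which the lower bounds in all the theorems follow. Subsections \ref{A2}--\ref{A7} prove it. The idea is that fixed density bounds the mean stretching of nearest-neighbour pairs, while convexity penalizes its fluctuations. Rigidity of the lattice then controls all other terms.

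\subsection{Notation and the main estimate}
\label{A1}

The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute. For $z=(u,v)$ put $\nu(z)=\sqrt{|uv|}$. If $uv\ne0$, put $t(z)=\frac12\ln|v/u|$, so that
\begin{equation}
\label{cosh}
\|g_tz\|=\nu(z)\cosh(t-t(z)).
\end{equation}
Call $z$ a \emph{unit} if $\nu(z)=1$. Let $T(u,v)=(\phi u,-v/\phi)$, $\be_j=T^j(1,1)$ and $\iota(u,v)=(u,-v)$. On $\Lambda$ we have $uv=a^2+ab-b^2$, and the following facts are elementary.
\begin{itemize}
\item[(G1)] $T\Lambda=\Lambda$ and $\be_{j+1}=\be_j+\be_{j-1}$. The units of $\Lambda$ are the $\pm\be_j$. Its other nonzero vectors have $\nu\ge2$.
\item[(G2)] $\iota\Lambda_t=\Lambda_{t+\ln\phi}$, and $\Lambda_t$ is determined by its \emph{phase} $t$ modulo $2\ln\phi$. A unit with $u>0$ lies in exactly one golden lattice. Its phase is $\ln u$ if $v>0$, and $\ln u+\ln\phi$ if $v<0$.
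\item[(G3)] Each golden lattice has a basis of two consecutive units of norm at most $\cosh\ln\phi<1.2$. Rounding coordinates in this basis gives, for any $z$, a lattice point $p$ with $\|z-p\|<1.2$ and $\nu(z-p)<1$.
\end{itemize}

Let $X\subset[0,S]^2$ have $N$ points, with distinct abscissae and distinct ordinates. Let $1\le L\le\frac12\ln N$. For a function $h$ of locally finite sets containing $0$, write
\[
V_{x,\tau}=g_\tau(X-x),\qquad
\av h=\frac1{2LN}\sum_{x\in X}\int_{-L}^Lh(V_{x,\tau})\dd\tau,\qquad
\bar h=\frac1{\ln\phi}\int_0^{\ln\phi}h(\Lambda_t)\dd t .
\]
We treat three problems together. Each has a large parameter $k$, an energy $\cE_\tau(X)$, a pair function $\psi$ and a lattice value $\bar E$:
\[
\begin{array}{lllll}
\text{Case 1:}&k=\ell,&\cE_\tau=\ee^k\cL_1,&\psi(r)=\ee^{-k(r-1)},&\bar E=\ee^k\bar\lambda_1;\\[1mm]
\text{Case 2:}&k=2\ell,&\cE_\tau=2\ee^k\cL_2,&\psi(r)=\ee^{-k(r-1)},&\bar E=2\ee^k\bar\lambda_2.
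\end{array}
\]
In Case 3, $\psi(r)=r^{-k}$, $\cE_\tau=\sum_{x\ne y}\psi(\|g_\tau(x-y)\|)$, and $\bar E$ is the mean over $t$ of $\sum_{p\in\Lambda_t\setminus\{0\}}\psi(\|p\|)$.

Let $\delta_R(V)$ be the infimum of those $\delta$ for which $V$ is $(R,\delta)$-close to some golden lattice. If there is none, let $\delta_R(V)=1/10$. Put
\[
\eta=\delta_{10},\qquad \omega(r)=\min(kr^2,r),\qquad \Delta=\av{\omega(\eta)},\qquad \kappa=k^{-1/2}.
\]
For $0\le r\le1$ and $a\ge1$ we have
\begin{equation}
\label{omega}
r^2\le\omega(r),\qquad \omega(ar)\le a^2\omega(r),\qquad r\min(r,\kappa)\le\kappa\,\omega(r).
\end{equation}
A point of a set is \emph{crowded} if another point of the set is at distance at most $1-\kappa/2$ from it. Let $\varrho=\av{1\{0\text{ is crowded}\}}$.

\begin{prop}
\label{prop}
In all three cases, if $k$ exceeds an absolute constant, then $\bar E\ge ck^{-1/2}$ and
\[
\frac1{2LN}\int_{-L}^L\cE_\tau(X)\dd\tau\ \ge\ \bar E+c\sqrt k\,\Delta-\frac{Ck}L .
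\]
\end{prop}

\subsection{Averages over the design}
\label{A2}

We use two properties of the average. The first is
\begin{equation}
\label{shift}
|\av{h\circ g_t}-\av h|\le|t|\sup|h|/L .
\end{equation}
The second is that, for $0\le h\le1$ and $R\ge1$,
\begin{equation}
\label{nbr}
\Big\langle\max_{y\in V\cap B_R}h(V-y)\Big\rangle\le CR^2\av h+\av{1\{V\cap B_{1/2}\ne\{0\}\}}.
\end{equation}
To see this, bound the maximum by a sum and interchange $x$ and $y$. A ball of radius $R$ contains at most $CR^2$ points that have no neighbour within distance $1/2$. The last term in \eqref{nbr} is at most $\min(\varrho,100\Delta)$.

\begin{lem}
\label{lem:chain}
For $R\ge10$ we have $\av{\omega(\delta_R)}\le CR^6\Delta$.
\end{lem}

\begin{proof}
By \eqref{omega} and \eqref{nbr}, it suffices to show that $\delta_R(V)\le CR^2\delta$ whenever $\eta(V-y)<\delta$ for all $y\in V\cap B_{R+2}$. We may assume that $R^2\delta$ is small. For each such $y$, let $V-y$ be $(10,\delta)$-close to the golden lattice $\Lambda^y$.

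Suppose $\|y-y'\|\le4$. A unit of $\Lambda^{y'}$ of norm less than $1.2$ is within $3\delta$ of a vector of $\Lambda^y$, which must be a unit by (G1). By (G2), the two phases differ by $O(\delta)$.

By (G3), each $y\in V\cap B_{R+2}$ outside $B_4$ is within distance $4$ of a point of $V$ whose norm is smaller by at least $1$. So $y$ is joined to $0$ by $O(R)$ steps of length at most $4$. Along this chain the phases stay within $O(R\delta)$ of that of $\Lambda^0$. Each step is thus within $O(R\delta)$ of a vector of $\Lambda^0$, and $y$ is within $O(R^2\delta)$ of $\Lambda^0$.

Conversely, follow such a chain in $\Lambda^0$ from $0$ to a given $p\in\Lambda^0\cap B_{R+1}$. Step by step we find a point of $V$ within $O(R^2\delta)$ of $p$. The points of $V\cap B_{R+2}$ are at least $0.9$ apart, so the correspondence is one-to-one.
\end{proof}

\subsection{An area functional}
\label{A3}

Let $H=50$, and let $V\ni0$ have distinct abscissae and distinct ordinates. Among its points with $0<u<1$, let $(u^+,v^+)$ be the lowest above the horizontal axis and $(u^-,-v^-)$ the highest below it. We call them the \emph{right neighbours} of $0$. If one is missing, we set $v^\pm=\infty$ and $u^\pm=0$. Put $\tilde v^\pm=\min(v^\pm,H)$, $\tilde v=\min(v^++v^-,H)$ and
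\[
2A_+(V)=(\tilde v^++\tilde v^--\tilde v)+u^+(\tilde v-\tilde v^+)+u^-(\tilde v-\tilde v^-),\qquad
A(V)=A_+(V)+A_+(-V).
\]
Then $0\le A\le H$. If $v^++v^-\le H$, then $A_+$ is the area of the triangle formed by $0$ and its right neighbours. Parts (i) and (ii) below are a local form of the packing bound of von Wolff and of \citet{CLRS}.

\begin{lem}
\label{lem:area}
\begin{itemize}
\item[(i)] $\av A\le\sqrt5+C/L$.
\item[(ii)] Let $1/2\le r\le1$. If $\nu(y-y')^2\ge r$ for all distinct $y,y'\in V\cap B_H$, then $2A_+(V)\ge r\sqrt5$. Equality with $r=1$ implies that $v^\pm<H$ and that all three sides of the triangle are units.
\item[(iii)] For every $R\ge1$ and $\delta>0$ there is an $n\ge H$ such that the following two conditions imply $\delta_R(V)\le\delta$. First, $\nu(y-y')\ge1-1/n$ for all distinct $y,y'\in V\cap B_n$. Second, for each $y\in V\cap B_n$, the set of $|t|\le n$ with $A(g_t(V-y))>\sqrt5+1/n$ has measure at most $1/n$.
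\end{itemize}
\end{lem}

\begin{proof}
(i) Move the vertical strip $\{a-1<u<a\}$ across $g_\tau X$. For almost every $\tau$, points enter and leave one at a time. For a point $y$ in the strip, take the vertical gaps to the next points of the strip above and below, each truncated at $H$. Let $m_y$ be their mean, and put
\[
\Phi(a)=\sum_{y\text{ in the strip}}\big(a-\tfrac12-u_y\big)m_y .
\]
This vanishes outside an interval of length $S\ee^\tau+1$. Between jumps, $\Phi'=\sum m_y\le S\ee^{-\tau}+H$. When $g_\tau x$ leaves the strip, its term disappears and the gaps of its right neighbours grow. The jump is
\[
-\tfrac14(\tilde v^++\tilde v^-)+\tfrac12\sum_\pm\big(\tfrac12-u^\pm\big)(\tilde v-\tilde v^\pm)=-A_+(V_{x,\tau}).
\]
In the same way, the jump when $g_\tau x$ enters is $-A_+(-V_{x,\tau})$. Therefore
\[
\sum_xA(V_{x,\tau})\le(S\ee^\tau+1)(S\ee^{-\tau}+H).
\]
Integrate, using $S^2=\sqrt5N$ and $\ee^L\le\sqrt N$.

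(ii) Suppose first that $v^\pm<H$, and say $u^+>u^-$. The three numbers
\[
p=u^+v^+,\qquad q=u^-v^-,\qquad m=(u^+-u^-)(v^++v^-)
\]
are at least $r$. The doubled area $D=u^+v^-+u^-v^+$ satisfies
\begin{equation}
\label{heron}
D^2=(m-p)^2+q^2+2q(m+p)\ge5r^2,
\end{equation}
with equality only if $p=q=m=r$. This settles the case $v^++v^-\le H$.

In the remaining case put $a=\tilde v^++\tilde v^--H>0$. If $a\ge3$, then $2A_+\ge3$, so assume $a<3$. If, say, $v^+\ge H$, then $v^-=a$ and $u^-\ge1/6$, so $2A_+\ge47/6$. Otherwise $v^\pm<H$ and
\[
2A_+=D+a(1-u^+-u^-).
\]
If $u^++u^-\le1$, we use \eqref{heron}. If not, then $u^+>1/2$, and
\[
D\ge\frac{v^-}2+\frac{H-v^-}{2v^-}\ge\sqrt H-\frac12>6 .
\]
So $2A_+>3$.

(iii) Suppose that $V_n$ is a counterexample for each $n$. A subsequence converges locally to a set $V\ni0$ with $\nu(y-y')\ge1$ for all distinct points. It suffices to prove that $V$ is a golden lattice.

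Fix $y\in V$. The function $A$ is continuous at $g_t(V-y)$ unless this set has a point with $|u|=1$, which happens for only countably many $t$. By Fatou's lemma, $A(g_t(V-y))\le\sqrt5$ for almost every $t$. Thus equality holds in (ii) on both sides of $y$, for almost every $t$.

List the units of $V-y$ with $u>0$ as $(z_j)$, in order of increasing $u$. By the equality statement in (ii), the list is infinite in both directions. Take a typical width $\ee^{-t}$ slightly larger than the abscissa of $z_j$. The right neighbours are units. Hence they are $z_j$ and the last earlier $z_i$ on the other side of the axis, and $z_j-z_i$ is a unit.

The only solution of $uv=-1$, $(1-u)(1-v)=1$, $0<u<1$ is $\be_{-1}$. It follows that $z_j=Tz_i$. If $i<j-1$, the same argument would give $z_{j-1}=Tz_i$, which is impossible. So $z_j=Tz_{j-1}$ for all $j$, and the $z_j$ are exactly the units with $u>0$ of a golden lattice $\Lambda^y_+$. Similarly, the units of $V-y$ with $u<0$ are those of a golden lattice $\Lambda^y_-$.

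Let $y'=y+z_j$. The set $V-y'$ contains $-z_j$ and $z_{j+1}-z_j=z_{j-1}$. By (G2), $\Lambda^{y'}_-=\Lambda^y_+=\Lambda^{y'}_+$. Every point of $V$ occurs as such a $y'$. So the two lattices agree at each point, and they do not change along unit steps. Hence $V$ contains a golden lattice. By (G3) it contains no other point.
\end{proof}

\subsection{Bonds and linearization}
\label{A4}

A \emph{bond} is an ordered pair $b=(x,x')$ of points of $X$ such that $x'-x=(u,v)$ has $u>0$ and
\[
|\sigma_b|\le\tfrac12,\qquad \eta(V_{x,\tau_b})<\tfrac1{10},\qquad\text{where}\quad
\sigma_b=\nu(x'-x)-1,\quad \tau_b=t(x'-x).
\]
We call $\sigma_b$ the \emph{strain} and $\tau_b$ the \emph{time} of $b$. The condition on $\eta$ implies:
\begin{equation}
\label{mult}
\text{each point is an end of at most $C$ bonds with times in a given unit interval.}
\end{equation}
For a function $f$ of bonds put $[f]=(2LN)^{-1}\sum_{|\tau_b|\le L}f(b)$. Let $\hat\sigma$ denote $\sigma$ truncated to $[-\kappa,\kappa]$, and set
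\[
Z=[\hat\sigma_b],\qquad \Omega=[\omega(|\hat\sigma_b|)].
\]
Let $V_b=V_{x,\tau_b}$ if $v>0$, and $V_b=\iota V_{x,\tau_b}$ if $v<0$. In $V_b$ the bond runs from $0$ to $(1+\sigma_b)\be_0$.

Fix $R\ge10$. Let $d_b$ be the least $\delta$ for which $V_b$ is $(20R,\delta)$-close to $\Lambda$ itself, with $d_b=1/10$ if there is none. If $d_b<1/10$, the end of the bond is $y_{\be_0}$. In all cases $|\sigma_b|\le5d_b$.

A golden lattice with a vector within a small $\delta$ of $(1+\sigma_b)\be_0$ has phase $O(\delta)$, by (G1) and (G2). Replacing it by $\Lambda$ moves the relevant points by $O(R\delta)$. Hence
\begin{equation}
\label{dbound}
d_b\le CR\,\delta_{60R}(V_{x,\tau})\qquad\text{for }|\tau-\tau_b|\le1 .
\end{equation}
Call $b$ \emph{good} if $d_b\le\gamma/R$, where $\gamma$ is a sufficiently small absolute constant. Let $\chi_b$ be the indicator of this property. Take an absolute $\gamma'$ much smaller than $\gamma$, and put
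\[
\Pi_R=\av{1\{\delta_{60R}>\gamma'/R^2\}}+1/L .
\]
Integrate \eqref{dbound} over $\tau$, and use \eqref{mult} and Lemma \ref{lem:chain}. This gives
\begin{equation}
\label{bad}
[\omega(d_b)]\le CR^8\Delta,\qquad [1-\chi_b]\le C\Pi_R,\qquad \Pi_R\le CR^{10}\Delta+1/L .
\end{equation}

An \emph{edge} is a pair $a=(p,p+\be_j)$ with $p\in\Lambda\cap B_{5R}$ and $-3\le j\le0$. For a good $b$, the points $y_p,y_{p+\be_j}$ of $V_b$ come from a pair of points of $X$, which we denote by $ba$. This pair is again a bond, and $|\tau_{ba}-\tau_b|\le2$. Let $I_b=[\tau_b,\tau_{ba_0})$, where $a_0=(0,\be_{-1})$.

\begin{lem}
\label{lem:bonds}
\begin{itemize}
\item[(i)] For bounded $h$, $\ \av h=\big[\chi_b\int_{I_b}h(V_{x,\tau})\dd\tau\big]+O(\Pi_R\sup|h|)$.
\item[(ii)] For bounded $f$ and any edge $a$, $\ [\chi_bf(\sigma_{ba})]=[f(\sigma_b)]+O(\Pi_R\sup|f|)$.
\item[(iii)] Let $b$ be good. Each of the quantities $|I_b|-\ln\phi$ and $y_p-p$, $p\in\Lambda\cap B_{4R}$, is a linear combination of the strains $\sigma_{ba}$, up to an error $O(R^2d_b^2)$. The coefficients do not depend on $b$, and their total size is $O(R^2)$. For $R=10$, also $\|y_p-p\|\le C\max_a|\sigma_{ba}|$.
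\end{itemize}
\end{lem}

\begin{proof}
(i) If $b$ is good, the bonds from $x$ with times within $1$ of $\tau_b$ correspond to units $\be_j$. The next one in time is $ba_0$. So the intervals $I_b$ of good bonds from $x$ are disjoint.

Suppose that $\delta_{60R}(V_{x,\tau})\le\gamma'/R^2$. Then there is a bond from $x$ with time in $[\tau-1,\tau]$. The latest such bond $b$ is good by \eqref{dbound}, and $\tau\in I_b$. The remaining pairs $(x,\tau)$, together with the ends of $[-L,L]$, contribute the error term.

(ii) The map $b\mapsto ba$ is injective on good bonds. Indeed, suppose $b_1a=b_2a$. The affine change of coordinates from $V_{b_1}$ to $V_{b_2}$ has diagonal linear part, and it moves both ends of $a$ by $O(\gamma/R)$. Both coordinates of $\be_j$ are bounded away from zero, so the linear part is within $O(\gamma/R)$ of the identity. The map therefore moves the ends of $b_1$ by $O(\gamma)$, which forces $b_1=b_2$.

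Now compare the set of bonds with $|\tau_b|\le L$ with the image of its good part. By injectivity and \eqref{mult}, the symmetric difference has at most $2LN[1-\chi_b]+CN$ elements. Apply \eqref{bad}.

(iii) For an edge $a=(p,p+z)$, define $\vartheta_a$ by $y_{p+z}-y_p=(1+\sigma_{ba})g_{\vartheta_a}z$. Then $\vartheta_{(0,\be_0)}=0$ and $|I_b|=\ln\phi-\vartheta_{a_0}$. Let $\mu$ be the largest of all $|\sigma_{ba}|$ and $|\vartheta_a|$, so that $\mu\le Cd_b$. We have
\begin{equation}
\label{korn}
y_{p+z}-y_p-z=\sigma_{ba}z+\vartheta_a\iota z+O(\mu^2).
\end{equation}
The edges in the directions $\be_0,\be_{-1},\be_{-2}$ belong to a triangulation of the plane. For a triangle with sides $z=z'+z''$, \eqref{korn} gives
\[
(\vartheta'-\vartheta)\iota z'+(\vartheta''-\vartheta)\iota z''=\sigma z-\sigma'z'-\sigma''z''+O(\mu^2).
\]
The vectors $\iota z'$ and $\iota z''$ are independent. So $\vartheta'-\vartheta$ and $\vartheta''-\vartheta$ are fixed linear forms in the three strains, up to $O(\mu^2)$.

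Summing along a chain of $O(R)$ adjacent triangles expresses the $\vartheta_a$ in terms of strains. Summing \eqref{korn} along a path of $O(R)$ edges then expresses $y_p-p$.

For the last claim, take $R=10$ and restrict the maximum $\mu$ to the edges of these chains. We obtain $\mu\le C\max_a|\sigma_{ba}|+C\mu^2$. Since $\gamma$ is small, $\mu\le C\max_a|\sigma_{ba}|$, and \eqref{korn} gives the claim.
\end{proof}

Call a measurable $h$ \emph{$(R,K)$-smooth} if $|h|\le K$, $h\circ\iota=h$, and the following holds. For each $t$ there is a linear form $J_t$ with $|J_t(w)|\le K\max_p\|w_p\|$ such that
\[
\big|h(V)-h(\Lambda_t)-J_t\big((y_p-p)_p\big)\big|\le K\delta^2
\]
whenever $V$ is $(R,\delta)$-close to $\Lambda_t$.

\begin{lem}
\label{lem:lin}
Put $\Theta=|Z|+\Delta+1/L$. Then $[1]\ln\phi=1+O(\Theta)$. If $R\ge10$ and $h$ is $(R,K)$-smooth, then $\av h=\bar h+O(KR^{12}\Theta)$.
\end{lem}

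\begin{proof}
Applying smoothness to $V=\Lambda_{t'}$ shows that $t\mapsto h(\Lambda_t)$ is $CKR$-Lipschitz. For a good $b$ and $0\le t\le1$, the set $g_tV_b$ is $(R,3d_b)$-close to $\Lambda_t$. Expand $h(g_tV_b)$, integrate over $0\le t<|I_b|$, and use Lemma \ref{lem:bonds}(iii) for both the displacements and the upper limit. We get
\[
\int_{I_b}h(V_{x,\tau})\dd\tau=\bar h\ln\phi+\sum_ac_a\sigma_{ba}+O(KR^2d_b^2),\qquad \sum_a|c_a|\le CKR^2,
\]
where the $c_a$ do not depend on $b$. By Lemma \ref{lem:bonds}(i), (ii) and \eqref{bad},
\[
\av h=\bar h\,[1]\ln\phi+O\big(KR^{12}(|[\sigma_b]|+\Delta+1/L)\big).
\]
Also $|[\sigma_b]-Z|\le[\omega(|\sigma_b|)]\le C\Delta$, by \eqref{bad} with $R=10$. Taking $h=1$ and $R=10$ gives the first claim, and the second follows.
\end{proof}

\subsection{Two geometric inequalities}
\label{A5}

\begin{lem}
\label{lem:geom}
For large $k$ there is a number $U\ge0$ such that, with $\Sigma=\sqrt k\,(\varrho+1/L)$,
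\begin{equation}
\label{geom}
Z+cU\le C\kappa\Delta+C\Sigma,\qquad \Delta\le C(\Omega+U+\Sigma).
\end{equation}
\end{lem}

\begin{proof}
We use Lemma \ref{lem:bonds} with $R=10$. Let $n$ be given by Lemma \ref{lem:area}(iii) for radius $600$ and tolerance $\gamma'/100$. It is an absolute constant, and we may assume $\kappa\le1/n$.

\emph{Short pairs.} Let $\cS$ be the event that $\nu(y-y')<1-\kappa$ for some distinct $y,y'\in V\cap B_n$. For such a pair, $\|g_t(y-y')\|\le1-\kappa$ for some $|t|\le\ln(8n)$. Indeed, take $t=t(y-y')$ if this lies in the range, and the nearer endpoint otherwise. The point $y$ is then crowded throughout a $t$-interval of length $\kappa$. By \eqref{shift} and \eqref{nbr}, $\av{1_\cS}\le C\Sigma$.

Let $U_1=\av{1\{A>\sqrt5+1/n\}}$. Lemma \ref{lem:area}(iii), Markov's inequality, \eqref{shift} and \eqref{nbr} give
\begin{equation}
\label{Pi}
\Pi_{10}\le C(U_1+\Sigma).
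\end{equation}

\emph{Area near a lattice.} In a golden lattice the right neighbours, for any width of the strip, are consecutive units. To see this, note that a point of $\Lambda$ with $0<u<\phi^{j+1}$ and ordinate strictly between those of $\be_{j-1}$ and $\be_j$ would have $\nu^2<\phi^2<4$. It would thus be a unit, and no unit lies there.

Small perturbations preserve the order of the coordinates of lattice points in $B_{11}$. So there is an absolute $\gamma_1>0$ such that, if $\eta(V)\le\gamma_1$, then $A(V)$ is the total area of two triangles whose six sides $z$ have strains $\sigma_z=\nu(z)-1=O(\eta)$. We take $\gamma$ much smaller than $\gamma_1$.

The polynomial in \eqref{heron} has partial derivatives $2,6,2$ at $p=q=m=1$. Hence $A$ is a smooth function of the six strains, with derivatives $c_z>0$ at zero that depend only on the type of the side. Define
\[
h_1=1\{\eta\le\gamma_1\}\sum_zc_z\hat\sigma_z,\qquad
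h_2=1\{\eta\le\gamma_1\}\sum_z(\sigma_z-\kappa)_+ .
\]
We claim that
\begin{equation}
\label{local}
A-\sqrt5-h_1\ge ch_2-C\kappa\,\omega(\eta)-C1_\cS .
\end{equation}
On $\cS$ this is trivial. Off $\cS$, and with $\eta>\gamma_1$, Lemma \ref{lem:area}(ii) gives $A\ge\sqrt5-C\kappa$. Off $\cS$, and with $\eta\le\gamma_1$, we have $\sigma_z=\hat\sigma_z+(\sigma_z-\kappa)_+$. Lowering each strain to $\hat\sigma_z$ reduces $A$ by at least $ch_2$. The Taylor error at $(\hat\sigma_z)$ is $O(\min(\eta,\kappa)^2)$, and \eqref{omega} applies. This proves \eqref{local}.

Since $|h_1|\le C\kappa$, the left side of \eqref{local} is also at least $1/(2n)$ when $A>\sqrt5+1/n$. Put $U=U_1+\av{h_2}$. Combining the two bounds with Lemma \ref{lem:area}(i), we get
\begin{equation}
\label{h1}
\av{h_1}+cU\le C\kappa\Delta+C\Sigma .
\end{equation}

\emph{The first inequality.} Let $b$ be good. For all $\tau\in I_b$ outside a set of measure $O(d_b)$, the two triangles at $x$ correspond to $\pm\{0,\be_{-1},\be_{-2}\}$. Summing over their six edges,
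\[
\int_{I_b}h_1(V_{x,\tau})\dd\tau=\ln\phi\sum_ac_a\hat\sigma_{ba}+O\big(d_b\min(d_b,\kappa)\big).
\]
Lemma \ref{lem:bonds}(i), (ii), \eqref{omega} and \eqref{bad} give $\av{h_1}=c_0Z+O(\kappa\Delta+1/L)$, where $c_0=\ln\phi\sum_a c_a>0$. Together with \eqref{h1}, this proves the first inequality.

\emph{The second inequality.} For good $b$ and $\tau\in I_b$, Lemma \ref{lem:bonds}(iii) gives $\eta(V_{x,\tau})\le C\max_a|\sigma_{ba}|$. By parts (i) and (ii) of that lemma,
\[
\Delta\le C[\omega(|\sigma_b|)]+C\Pi_{10}\le C\Omega+C[(|\sigma_b|-\kappa)_+]+C\Pi_{10}.
\]
The bond $ba_0$ is a side of a triangle at $x$ on at least half of $I_b$. There $h_2+1_\cS\ge(|\sigma_{ba_0}|-\kappa)_+$. Parts (i) and (ii) therefore give $[(|\sigma_b|-\kappa)_+]\le C(\av{h_2}+\Sigma+\Pi_{10})$. Now use \eqref{Pi}.
\end{proof}

\subsection{Removing crowded points}
\label{A6}

Fix $\tau$. Let $X^c$ consist of the points of $X$ whose images are crowded in $g_\tau X$, and let $X^\circ=X\setminus X^c$. The energy of $X^\circ$ is defined with the same correlations, and with $|X^\circ|$ in place of $N$ in $\cL_1$.

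\begin{lem}
\label{lem:crowd}
For large $k$, $\ \cE_\tau(X)\ge\cE_\tau(X^\circ)+\frac14\ee^{\sqrt k/2}|X^c|$.
\end{lem}

\begin{proof}
We identify $X$ with $g_\tau X$ and put $r=1-\kappa/2$. In Case 3, each crowded point contributes at least $r^{-k}\ge\ee^{\sqrt k/2}$.

In Case 2, write $\det\bC$ as a product of successive conditional variances, starting with $X^\circ$. Join crowded points that are at distance at most $r$. Each component of this graph has at least two points, and it can be ordered so that every point but the first has an earlier neighbour. Thus at least $|X^c|/2$ of the remaining factors are at most $1-\ee^{-2\ell r}$, and the others are at most $1$. The claim follows.

In Case 1 we use the random binning representation of the exponential kernel \citep[cf.][]{RR}. Cut the plane into cells $Q$ by independent Poisson families of vertical and horizontal lines, each of rate $\ell/2$. Two points share a cell with probability $\ee^{-\ell\|x-y\|}$. Writing $w(Q)=\sum_{x\in Q}w_x$, we get
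\[
M_\theta(X)=\max_w\big(2\cdot\one^\top w-w^\top\bC w\big)=\max_w\E\sum_Q\big(2w(Q)-w(Q)^2\big).
\]
Each summand is at most $1$. Therefore
\[
M_\theta(X)\le\E\,\#\{Q:Q\cap X^c\ne\emptyset\}+\max_{w\in\mathbb R^{X^\circ}}\E\sum_{Q\cap X^c=\emptyset}\big(2w(Q)-w(Q)^2\big).
\]
The last maximizer solves $\sum_{x'}G_{xx'}w_{x'}=G_{xx}$, where $G_{xx'}$ is the probability that $x$ and $x'$ share a cell that misses $X^c$. By separation,
\begin{equation}
\label{pack}
\sum_{x\in X^\circ\setminus\{y\}}\ee^{-\mu\|x-y\|}\le C\ee^{-\mu r}\qquad(y\in X,\ \mu\ge1).
\end{equation}
Also $G_{xx}\to1$ uniformly as $\ell\to\infty$. Hence $1/2\le w_x\le3/2$ for large $\ell$. Using these weights in the variational formula for $M_\theta(X^\circ)$ gives
\[
M_\theta(X)-M_\theta(X^\circ)\le\E\sum_{Q\cap X^c\ne\emptyset}(1-w(Q))^2
\le\E\sum_{Q\cap X^c\ne\emptyset}\big(1+3j_Q(j_Q-1)\big),
\]
where $j_Q=|Q\cap X^\circ|$.

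The number of cells that meet $X^c$ is $\sum_{y\in X^c}1/|Q_y\cap X^c|$, where $Q_y$ is the cell of $y$. Its mean is at most $|X^c|(1-\frac12\ee^{-\ell r})$. Three points share a cell with probability $\exp(-\frac\ell2\cdot\text{sum of their three distances})$. By \eqref{pack} with $\mu=\ell/2$, the terms $j_Q(j_Q-1)$ contribute at most $C|X^c|\ee^{-3\ell r/2}$. So $M_\theta(X)-M_\theta(X^\circ)\le|X^c|(1-\frac14\ee^{-\ell r})$, which is the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\label{A7}

\emph{Local energies.} Write the covariance matrix of $X^\circ$ as $\mathbf I+\mathbf D$. By \eqref{pack}, the row sums of $\mathbf D$ are small, and
\[
\cL_1(X^\circ)=\sum_{j\ge1}(-1)^{j-1}\one^\top\mathbf D^j\one,\qquad
\cL_2(X^\circ)=\sum_{j\ge2}\frac{(-1)^j}j\operatorname{tr}\mathbf D^j .
\]
Hence in all three cases $\cE_\tau(X^\circ)=\sum_xE(V_{x,\tau})$. Here $E(V)=0$ if $0$ is crowded, and otherwise
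\begin{equation}
\label{walks}
E(V)=\sum_{y\in V^\circ\setminus\{0\}}\psi(\|y\|)+\sum_{\text{walks}}c_j\,\ee^{k-\ell W}.
\end{equation}
The set $V^\circ$ consists of the uncrowded points of $V$. A walk starts at $0$ and makes $j$ nonzero steps in $V^\circ$, of total length $W$, and $|c_j|\le1$. In Case 1 the sum is over walks with $j\ge2$. In Case 2 it is over closed walks with $j\ge3$. In Case 3 it is absent. For every walk $\ell W\ge1.4k$. Expanding \eqref{values} in powers of $F_\tau-1$ shows that the mean of $E(\Lambda_t)$ is the number $\bar E$ of Subsection \ref{A1}.

Define the nonnegative, convex, nonincreasing functions
\[
q(r)=\int_{1-1/k}^{3/2}(t-r)_+\psi''(t)\dd t,\qquad
\tilde q(r)=\int_{3/2}^\infty(t-r)_+\psi''(t)\dd t .
\]
Then $\psi\ge q+\tilde q$, with equality for $r\ge1-1/k$, and $q\le Ck$. Let $E_0$ be the pair sum in \eqref{walks} with $q$ in place of $\psi$. Let $E_1$ be the whole of \eqref{walks} with $\tilde q$ in place of $\psi$. Both are set to zero if $0$ is crowded. Then $E\ge E_0+E_1$, with equality on golden lattices.

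\emph{The long-range part.} Choose a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Multiply each term of $E_1$ by $\chi(W-m)$, where $W=\|y\|$ for the pair terms. This gives $E_1=\sum_{m\ge0}E_{1,m}$. Put $R=m+10$. We claim that $E_{1,m}$ is $(R,K_m)$-smooth, where
\[
K_m=(kR)^C\times
\begin{cases}
\ee^{Cm}\exp\big(k-\max\{\ell(m-1),1.4k\}\big)&\text{in Cases 1 and 2},\\
\max\{m-1,3/2\}^{-k}&\text{in Case 3}.
\end{cases}
\]

Indeed, $V^\circ$ is $0.9$-separated. For a large absolute $\mu$, the sum of $\ee^{-\mu\|y-y'\|}$ over $y'\in V^\circ\setminus\{y\}$ is at most $1/2$ for each $y\in V^\circ$. So there are at most $\ee^{\mu(m+1)}$ walks with $W\le m+1$, and at most $CR^2$ pair terms. This bounds $|E_{1,m}|$.

Now let $V$ be $(R,\delta)$-close to $\Lambda_t$, with $\delta\le\kappa/(100R)$. Then no relevant point is crowded. Coordinate differences of distinct relevant lattice points are at least $1/(4R)$ in modulus, so they keep their signs. Thus each $W$ is an affine function of the displacements. Taylor's formula gives the required bound, since $\tilde q$, $\tilde q'$ and the almost everywhere derivative $\tilde q''$ are $O(k^2\psi(\max\{r,3/2\}))$. For larger $\delta$ the bound holds trivially, at the cost of a factor $C(R/\kappa)^2$. This proves the claim.

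For large $k$ we have $\sum_m(m+10)^{12}K_m\le1/k$. Lemma \ref{lem:lin} gives
\begin{equation}
\label{far}
\av{E_1}\ge\bar E_1-C\Theta/k,\qquad |\bar E_1|\le1/k .
\end{equation}

\emph{The short-range part.} Let $f(r)=\int_{\mathbb R}q(r\cosh t)\dd t$ and $P=-f'(1)$. The function $f$ is nonnegative, convex and nonincreasing. By (G1) and \eqref{cosh}, $\bar E_0=2f(1)/\ln\phi$.

From $q\le\psi$ and $|q'|\le|\psi'|$ we get $f(1)\le Ck^{-1/2}$ and $P\le Ck^{1/2}$. The range $|t|\le\kappa$ alone shows that $f''(r)\ge ck^{3/2}$ for $|r-1|<1/k$. Consequently $f(1)\asymp k^{-1/2}$ and $P\asymp k^{1/2}$. With \eqref{far}, this proves $\bar E\ge ck^{-1/2}$.

For some absolute $c_1\in(0,1/2]$ and all $|\sigma|\le1/2$,
\begin{equation}
\label{convex}
f(1+\sigma)\ge f(1)-P\hat\sigma+c_1P\,\omega(|\hat\sigma|).
\end{equation}
For $|\sigma|\le\kappa$ this follows from convexity and the bound on $f''$. For $\sigma<-\kappa$ it follows by monotonicity. For $\sigma>\kappa$ the right side is negative when $k$ is large.

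By \eqref{cosh}, the terms of a bond $b$ at its two ends have total integral $2f(1+\sigma_b)$ over $\tau\in\mathbb R$, and they vanish for $|\tau-\tau_b|>2$. They are counted in $\av{E_0}$ unless $|\tau|>L$ or one of the ends is crowded. By \eqref{mult} and $q\le Ck$,
\[
\av{E_0}\ge2[f(1+\sigma_b)]-Ck(\varrho+1/L).
\]
Using \eqref{convex} and the formula for $[1]$ in Lemma \ref{lem:lin}, we obtain
\begin{equation}
\label{near}
\av{E_0}\ge\bar E_0-2PZ+2c_1P\Omega-Ck^{-1/2}\Theta-Ck(\varrho+1/L).
\end{equation}

\emph{Conclusion.} Add \eqref{far} and \eqref{near}. For large $k$, the terms in $Z$ combine to $-2PZ-Ck^{-1/2}|Z|=-P'Z$, with $P\le P'\le3P$. The two inequalities \eqref{geom} give
\[
-P'Z+2c_1P\Omega\ge cP(U+\Omega)-CP\kappa\Delta-CP\Sigma\ge cP\Delta-CP\Sigma .
\]
The remaining error $Ck^{-1/2}\Delta$ is absorbed as well, and $P\Sigma\le Ck(\varrho+1/L)$. By Lemma \ref{lem:crowd},
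\[
\frac1{2LN}\int_{-L}^L\cE_\tau(X)\dd\tau\ge\bar E+c\sqrt k\,\Delta+\Big(\tfrac14\ee^{\sqrt k/2}-Ck\Big)\varrho-\frac{Ck}L .
\]
The coefficient of $\varrho$ is positive for large $k$. \qed

\subsection{Proofs of Theorems \ref{thm:bayes} and \ref{thm:unique}}

The losses are continuous in the design, so we may assume that no two points share a coordinate. Apply Proposition \ref{prop} to $X=S\xi$ and divide by $\bar E$. This gives the lower bound in Theorem \ref{thm:bayes}.

For the upper bound we show that any $n$ points of a translate of $\Lambda$ satisfy
\begin{equation}
\label{upper}
\cL_i\le n\lambda_i(\ell,\tau)\qquad\text{for all }\ell>0,\ \tau\in\mathbb R .
\end{equation}
For $i=1$, the Cauchy--Schwarz inequality gives $M_\theta\ge n^2/(\one^\top\bC\one)\ge n/F_\tau(0)$.

For $i=2$, identify the points with elements of $\mathbb Z^2$. Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $\bC$, and let $\hat w_j$ be the trigonometric polynomials with these coefficients. The eigenvalues are $\int F_\tau|\hat w_j|^2$, and $\sum_j|\hat w_j|^2\equiv n$. Jensen's inequality gives $\ln\det\bC\ge n\int\ln F_\tau$, which is \eqref{upper}.

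By periodicity, $\int_{-L}^L\lambda_i\dd\tau\le(2L+\ln\phi)\bar\lambda_i$. This completes the proof of Theorem \ref{thm:bayes}.

In Theorem \ref{thm:unique}, perturb $\xi_N$ so that the coordinates are distinct, while the risk and all points of the sets $V_{x,\tau}$ change by $o(1)$. Proposition \ref{prop} then forces $\Delta\to0$. By Lemma \ref{lem:chain}, $\av{\delta_R^2}\to0$ for every $R$. Markov's inequality gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:maximin}}

A maximum is at least the mean, so the lower bound follows from Theorem \ref{thm:bayes}.

For the upper bound, fix an integer $J$ and $r\in(1/2,1)$. Divide $[0,S]^2$ into $J$ equal vertical strips, and shrink the width of each by the factor $r$ about its centre. Some translate of $r\Lambda_{j\ln\phi/J}$ has at least $N/(rJ)$ points in the $j$th shrunken strip. For large $N$ we can therefore choose $N/J+O(1)$ of these points in each strip, and $N$ in total.

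Since $\ee^{L_N}=o(S)$, the distances between different strips tend to infinity in the norm $\|g_\tau\cdot\|$, uniformly for $|\tau|\le L_N$. The points are uniformly separated, so the part of $\bC$ connecting different strips has norm $o(1)$. For large $\ell_0$, the diagonal blocks have eigenvalues at least $1/2$. Deleting the connecting part thus changes each loss by $o(N)$. By \eqref{upper},
\[
\frac{\cL_i}N\le\frac1J\sum_{j=1}^J\lambda_i\Big(r\ell,\ \tau+\frac{j\ln\phi}J\Big)+o(1),
\]
uniformly in $\tau$. Let $N\to\infty$, then $J\to\infty$ and $r\to1$. \qed

\subsection{Proof of Theorem \ref{thm:maxpro}}

If two points share a coordinate, then $\Psi_m=\infty$. Otherwise put $X=S\xi$, $k=2m$ and $c_k=\int_{\mathbb R}\cosh^{-k}t\dd t$. By \eqref{cosh}, in Case 3,
\[
\Psi_m(\xi)=S^{2m}\sum_{x\ne y}\nu(x-y)^{-k}=\frac{S^{2m}}{c_k}\int_{\mathbb R}\cE_\tau(X)\dd\tau .
\]
The ring $\mathbb Z[\phi]$ is a principal ideal domain with units $\pm\phi^j$. So each nonzero ideal corresponds to two $T$-orbits in $\Lambda$, and
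\[
\bar E=2c_k\,\zeta_{\mathbb Q(\sqrt5)}(m)/\ln\phi .
\]
Proposition \ref{prop} with $L=\frac12\ln N$ gives the lower bound.

For a golden design, the differences $x-y$ lie in $\Lambda\cap[-S,S]^2$, and hence satisfy $1/S\le|u|\le S$. Each $T$-orbit has at most $1+2\ln S/\ln\phi$ such elements. Summing over orbits and over $x$ gives the matching upper bound. \qed

\subsection{Proof of Theorem \ref{thm:grid}}

For an OU process observed at points with successive correlations $\ee^{-d_j}$, the information on the mean is $1+\sum_j\tanh(d_j/2)$ \citep{KS}. The same formula holds on monotonic sets \citep{BS15}. On a grid the information is the product of two such factors \citep{BSS15}.

Since $\ee^{|\tau|}\le\sqrt N$, \eqref{param} gives $1+\alpha/2\le(1+\ell)\sqrt N\ee^\tau$ and $1+\beta/2\le(1+\ell)\sqrt N\ee^{-\tau}$. A grid with $\sqrt N\ee^{\tau_0}$ levels of $s$ therefore satisfies
\[
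M_\theta/N\le(1+\ell)\ee^{-|\tau-\tau_0|}.
\]
A monotonic design satisfies
\[
M_\theta\le1+(\alpha+\beta)/2\le2(1+\ell)\sqrt N\cosh\tau .
\]
Integration over $[-L,L]$ gives the bound $(1+\ell)/L$ in both cases. The statement on golden designs is \eqref{upper} with $i=1$. \qed

\end{document}
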